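# On the Power Laws of Language: A Short Proof of the Two Regimes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 2017, Chierichetti, Kumar, and Pang explained the bend in word frequency plots with a two-stage model, in which a vocabulary is sampled from a power law of exponent less than one and is then weighted by a second power law. Their main theorem states that, with high probability, the resulting distribution follows one power law well before a knee and a steeper one well after it. We give a short proof of this theorem, for all of its parameters and simultaneously for all the ranks it covers. Both power laws, and the size of the vocabulary, follow from a single two-sided inequality. The only outside result we use is the Chernoff bound for a binomial random variable.

## 1 INTRODUCTION

Zipf's law [12] predicts that word frequency, plotted against rank on a log-log scale, is a straight line. In large corpora the line bends downward at a *knee*. Chierichetti, Kumar, and Pang [3] traced this to the formation of the vocabulary. In their model, $n$ words are drawn from a finite language according to a power law of exponent $\alpha\in(0,1)$, and the words drawn are reweighted by a power law of exponent $\gamma>0$. The size of the language is chosen to place the knee at rank $n^\beta$, where $\beta\in(0,1)$. Their main result [3, Theorem 5.6] is that, with probability tending to one, the vocabulary has about $n$ words and its frequency curve has slope $-\gamma$ at ranks $o(n^\beta)$ and slope $-\gamma/(1-\alpha)$ at ranks $\omega(n^\beta)$.

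The original proof first estimates the normalizing constant of the power law, and then takes four further steps. It approximates the probability that each word enters the vocabulary. It sums these approximations into an incomplete Gamma function. It finds the asymptotics of that expression on each side of the knee. Finally, it proves concentration by two separate arguments, one of which needs the theory of negative association.

In this work we replace these four steps with one observation: *no $k$ words are more probable, in total, than the first $k$ words*. This limits how many draws can be wasted on repetitions. Let $S(j)$ be the expected number of draws that fall among the first $j$ words of the language, and let $v_k$ be the position in the language of the $k$th vocabulary word. The observation yields, up to factors $1\pm o(1)$,

$$\max\{S(k),\,k\}\;\le\;S(v_k)\;\le\;S(k)+k .$$

Well before the knee $S(k)$ dominates $k$, so $v_k\approx k$. Well after the knee $k$ dominates $S(k)$, so $S(v_k)\approx k$. These are the two power laws. The argument never computes the probability that a word is in the vocabulary, nor the expected number of distinct words.

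We prove the theorem in full, and we do not use any lemma of [3]. The intermediate lemmas of [3] also determine the exact shape of the curve at ranks $\Theta(n^\beta)$, about which the theorem makes no claim. At those ranks our inequality determines the curve only up to a constant factor (Section 4.3).

## 2 RELATED WORK

Two regimes in word frequencies were documented by Ferrer i Cancho and Solé [6]. Gerlach and Altmann [8] modeled them with core and noncore words, and Williams et al. [11] attributed them to the mixing of texts. Li and Fontanelli [10] recently studied how selecting a subset of the words bends a Zipf curve; they use a different selection rule and approximate the new ranks by an integral. The model and the theorem considered here are due to [3], whose proof is the only earlier one that we know.

Counting the distinct values in a sample is the classical occupancy problem; see the survey by Gnedin, Hansen, and Pitman [9]. Ben-Hamou, Boucheron, and Ohannessian [2] proved concentration inequalities for such counts, and Fricker, Robert, and Roberts [7] analyzed them for truncated Zipf laws in the context of caching. Like [3], these works proceed through the expected count.

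The idea behind our main lemma comes instead from coupon collecting: while few coupons have been seen, the next one has a good chance of being new. This idea is folklore. The closest version we know is in Ferreira Pinto Jr. and Harms [5, Proposition 2.2], who combine it with Markov's inequality to test the support size of a distribution. Anceaume et al. [1] give stochastic comparisons for the time needed to collect a given number of distinct coupons. Our contribution is to apply the idea to every prefix of the language, and to show that the resulting bound is asymptotically tight on both sides of the knee.

## 3 MODEL

We recall the process of [3]. Fix $\alpha,\beta\in(0,1)$ and $\gamma>0$. The language is $[N]=\{1,\dots,N\}$, where
$$N=\left\lceil n^{\frac{1-\alpha\beta}{1-\alpha}}\right\rceil\ge n.$$
Write $\zeta_j=\sum_{i=1}^j i^{-\alpha}$ and $p_i=i^{-\alpha}/\zeta_N$.

(i) The *founding text* consists of $n$ independent draws from $(p_1,\dots,p_N)$. Its distinct words $v_1<v_2<\dots<v_{|V|}$ form the *vocabulary* $V$.

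(ii) The corpus uses each word $v\in V$ with probability $Wv^{-\gamma}$, where $W=\left(\sum_{u\in V}u^{-\gamma}\right)^{-1}$.

The word of rank $k$ therefore has probability $Wv_k^{-\gamma}$, and our task is to locate $v_k$. Asymptotic notation refers to $n\to\infty$, and hidden constants depend only on $\alpha,\beta,\gamma$.

## 4 THEORETICAL ANALYSIS

We state two lemmas and deduce the theorem from them. The lemmas, and the corollary in Section 4.3, are proved in the Appendix.

### 4.1 Preliminaries

We use the Chernoff bound [4, Theorem 1.1] in the following form. If $B$ is binomial with mean $\mu$ and $0<\delta<1$, then
$$\Pr[B>(1+\delta)\mu]\le e^{-\delta^2\mu/3},\qquad \Pr[B<(1-\delta)\mu]\le e^{-\delta^2\mu/2}.$$

For $0\le j\le N$, let
$$S(j)=n(p_1+\dots+p_j),\qquad X_j=|V\cap[j]|.$$
Thus $S(j)$ is the expected number of draws that land in $[j]$, and $X_j$ is the number of distinct words that those draws produce.

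The first lemma follows by comparing $\zeta_j$ with an integral, as in [3, Lemma 5.1].

**Lemma 4.1.** *For $1\le k\le j\le N$,*

*(a) $S(j)=\Theta\left(n^{\alpha\beta}j^{1-\alpha}\right)$ and $S(j)=\left(1\pm O(j^{\alpha-1})\right)n^{\alpha\beta}j^{1-\alpha}$;*

*(b) $\displaystyle 1-\frac kj\le\frac1{1-\alpha}\left(1-\frac{S(k)}{S(j)}\right)$.*

### 4.2 Word frequency distribution

The next lemma contains all the probability in the proof. It holds for every distribution listed in non-increasing order.

**Lemma 4.2.** *Let $p_1\ge\dots\ge p_N>0$ be any probability distribution and let $0<\epsilon<1$. With probability at least $1-2N^2e^{-\epsilon^2np_1/3}$, every $j\in[N]$ satisfies*
$$\frac{X_j}{1+\epsilon}\;\le\;S(j)\;\le\;\frac{X_j+S(X_j)}{1-\epsilon}.\tag{1}$$

The left inequality holds because there are no more distinct words than draws. For the right one, as long as at most $k$ words of $[j]$ have appeared, a draw produces a new word of $[j]$ with probability at least $(S(j)-S(k))/n$. So the text is unlikely to end with only $k$ such words if $S(j)-S(k)$ is noticeably larger than $k$.

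We can now prove the main theorem of [3].

**Theorem 4.3.** *Fix $\alpha,\beta\in(0,1)$ and $\gamma>0$. There is an event of probability $1-\exp(-\Omega(n^{\alpha\beta/3}))$ on which*

*(i) $|V|=(1-o(1))n$, and*

*(ii) simultaneously for all $1\le k\le|V|$, the word of rank $k$ has probability*
$$
\begin{cases}
(1\pm o(1))\cdot W\cdot k^{-\gamma}, & \text{if } k=o(n^\beta),\\[4pt]
(1\pm o(1))\cdot W\cdot\left(\dfrac{k}{n^{\alpha\beta}}\right)^{-\frac{\gamma}{1-\alpha}}, & \text{if } k=\omega(n^\beta).
\end{cases}
$$

*The estimates in (ii) are uniform. For every $\eta>0$ there is a constant $c>0$ such that, for all large $n$, the relative error is at most $\eta$ at every rank $k\le cn^\beta$ and at every rank $k\ge n^\beta/c$.*

*Proof.* Apply Lemma 4.2 with $\epsilon=n^{-\alpha\beta/3}$. Since $np_1=S(1)=\Theta(n^{\alpha\beta})$ and $N$ is polynomial in $n$, inequality (1) holds for all $j$ with the stated probability. We work on this event, and the rest of the proof is deterministic.

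*Size.* Take $j=N$ in (1). Since $S(N)=n$ and $X_N=|V|\le n$,
$$n\ge|V|\ge(1-\epsilon)n-S(n).$$
By Lemma 4.1(a), $S(n)=O(n^{1-\alpha(1-\beta)})=o(n)$. This proves (i).

For (ii), take $j=v_k$ in (1). Since $X_{v_k}=k$,
$$\frac{k}{1+\epsilon}\le S(v_k)\le\frac{k+S(k)}{1-\epsilon}.\tag{2}$$
We also have $v_k\ge k$ and, by Lemma 4.1(a), $k/S(k)=\Theta\left((k/n^\beta)^\alpha\right)$.

*Head.* By Lemma 4.1(b), the right side of (2), and $S(v_k)\ge S(k)$,
$$0\le1-\frac{k}{v_k}\le\frac1{1-\alpha}\left(\epsilon+\frac{k}{S(v_k)}\right)=O\left(\epsilon+\left(\frac k{n^\beta}\right)^{\alpha}\right).\tag{3}$$
Hence $v_k=(1+o(1))k$ when $k=o(n^\beta)$.

*Tail.* Let $k\ge n^\beta$. Then $v_k\ge n^\beta$, so Lemma 4.1(a) and (2) give
$$\frac{n^{\alpha\beta}v_k^{1-\alpha}}{k}=\left(1\pm O(n^{-\beta(1-\alpha)})\right)\frac{S(v_k)}{k}=1\pm O\left(n^{-\beta(1-\alpha)}+\epsilon+\left(\frac{n^\beta}{k}\right)^{\alpha}\right).\tag{4}$$
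Hence $v_k=(1\pm o(1))(k/n^{\alpha\beta})^{1/(1-\alpha)}$ when $k=\omega(n^\beta)$.

Substituting into $Wv_k^{-\gamma}$ proves (ii). The uniformity follows because the constants in (3) and (4) do not depend on $k$. $\square$

### 4.3 Relation with double Pareto

Extending the two power laws of Theorem 4.3 until they meet gives the double Pareto curve
$$Q(k)=W\cdot\min\left\{k^{-\gamma},\ \left(k/n^{\alpha\beta}\right)^{-\frac\gamma{1-\alpha}}\right\}.$$
For $\alpha>1/2$, it is shown in [3, Section 5.3] that the model differs from this curve at the knee by a factor of at least $C^{\gamma/(1-\alpha)}$, for some constant $C>1$. Inequality (2) gives an upper bound of the same form at every rank. This is not needed for Theorem 4.3.

**Corollary 4.4.** *Fix $\alpha,\beta\in(0,1)$ and $\gamma>0$. On the event of Theorem 4.3, uniformly for $1\le k\le|V|$,*
$$1-o(1)\le\frac{Q(k)}{Wv_k^{-\gamma}}\le(1+o(1))\cdot2^{\frac\gamma{1-\alpha}}.$$

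## 5 CONCLUSIONS

We gave a short proof of the two-regime theorem of Chierichetti, Kumar, and Pang. The quantity $S(v_k)$ lies, up to negligible factors, between the maximum and the sum of $S(k)$ and $k$. The knee is where these two terms are comparable, and each power law describes a range in which one of them dominates. Since Lemma 4.2 assumes nothing about the shape of the distribution, it may also be useful for models whose founding text is not drawn from a power law.

## APPENDIX

### Proof of Lemma 4.1

We have $\int_1^jx^{-\alpha}dx\le\zeta_j\le\int_0^jx^{-\alpha}dx$ and $\zeta_j\ge j\cdot j^{-\alpha}$. Therefore
$$\max\{1-\alpha,\ 1-j^{\alpha-1}\}\le\frac{(1-\alpha)\zeta_j}{j^{1-\alpha}}\le1.$$
Apply this to the numerator and the denominator of $S(j)=n\zeta_j/\zeta_N$. Part (a) follows, since $N^{1-\alpha}=(1+O(1/N))\,n^{1-\alpha\beta}$ and $j\le N$. For (b),
$$1-\frac{S(k)}{S(j)}=\frac{\zeta_j-\zeta_k}{\zeta_j}\ge\frac{(j-k)j^{-\alpha}}{j^{1-\alpha}/(1-\alpha)}=(1-\alpha)\left(1-\frac kj\right).\qquad\square$$

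### Proof of Lemma 4.2

Fix $j\in[N]$. The number of draws that land in $[j]$ is at least $X_j$, and it is binomial with mean $S(j)\ge np_1$. So the left inequality in (1) fails with probability at most $e^{-\epsilon^2np_1/3}$.

If the right inequality fails, then $X_j=k$ for some integer $0\le k<j$ satisfying
$$\mu:=S(j)-S(k)>k+\epsilon S(j).$$
Fix such a $k$. Call a draw *good* if it is a word of $[j]$ not drawn before, or if more than $k$ distinct words of $[j]$ have already been drawn. Any set of at most $k$ words has total probability at most $S(k)/n$. Hence, whatever the earlier draws were, the next draw is good with some conditional probability $q\ge\mu/n$.

If a draw is good, *mark* it with probability $\mu/(nq)$, using fresh randomness. Each draw is then marked with conditional probability exactly $\mu/n$, so the number $B$ of marked draws is binomial with mean $\mu$. When $X_j=k$, there are exactly $k$ good draws, so $B\le k$. The Chernoff bound with $\delta=\epsilon S(j)/\mu<1$ gives
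$$\Pr[X_j=k]\le\Pr[B<\mu-\epsilon S(j)]\le e^{-\epsilon^2S(j)^2/(2\mu)}\le e^{-\epsilon^2np_1/2},$$
where the last step uses $\mu\le S(j)$ and $S(j)\ge np_1$.

For each $j$ we have bounded at most $j+1\le2N$ events. A union bound completes the proof. $\square$

### Proof of Corollary 4.4

Let $M=\max\{k^{1-\alpha},\,k/n^{\alpha\beta}\}$, so that $Q(k)=WM^{-\gamma/(1-\alpha)}$. It suffices to show that
$$(1-o(1))M\le v_k^{1-\alpha}\le(2+o(1))M.$$
If $k\le n^{\beta/2}$, then $M=k^{1-\alpha}$ and the claim follows from (3). Otherwise, Lemma 4.1(a) estimates both $S(k)$ and $S(v_k)$ to within a factor $1\pm o(1)$, and (2) becomes
$$(1-o(1))\frac{k}{n^{\alpha\beta}}\le v_k^{1-\alpha}\le(1+o(1))\left(\frac{k}{n^{\alpha\beta}}+k^{1-\alpha}\right).$$
Together with $v_k\ge k$, this gives the claim. $\square$
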